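# Relocation of compact sets in manifolds with extra dimensions, and linear separability of symmetric datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhou and Zhou showed that one extra dimension is enough to relocate finitely many disjoint compact subsets of $\mathbb R^n$ to arbitrary target domains, and asked when relocation is possible in a general $n$-manifold. The sets must be null-homotopic. We show that for such sets, and $n\ge4$, the number of extra dimensions needed is exactly $n-2$ on $(\mathbb{RP}^{n-1}\#\mathbb{RP}^{n-1})\times S^1$, although one suffices on a double cover. We also prove that $n-2$ extra dimensions suffice on every connected $n$-manifold, except possibly on certain simply connected rational homology spheres, where $n-1$ suffice.

As an application, we construct four datasets in $\mathbb R^n$, $n=3d-1$, that are permuted by sign changes of coordinates. An equivariant embedding or neural ODE needs exactly $(n-2)/3$ extra invariant coordinates to make them linearly separable.

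## 1 Introduction

Adding a coordinate is the standard way to remove a topological obstruction from a learning problem. Yang, Zhou and Zhou [19, Theorem 3.6] proved that disjoint compact subsets of $\mathbb R^n$, however entangled, can be embedded in $\mathbb R^{n+1}$ and then carried to arbitrary target domains by a diffeomorphism. Their Question 1 asks about relocation in any manifold, and their Question 3 asks for the least dimension that gives linear separability. Their proofs treat Euclidean space. The following questions ask how far their answer extends.

**Question 1.** Let $K_1,\dots,K_m$ be disjoint compact subsets of a connected $n$-manifold $M$, each null-homotopic in $M$. How large must $k$ be for diffeomorphisms of $M\times\mathbb R^k$ to carry the sets $K_i\times\{0\}$ into arbitrary target domains?

**Question 2.** Suppose that disjoint compact subsets of $\mathbb R^n$ are permuted by a finite group of symmetries. How many invariant coordinates must be added before an equivariant embedding can make them linearly separable?

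The hypothesis in Question 1 is necessary, since the target domains may be balls. In data science, Question 1 concerns neural ODEs on manifolds [10] that are augmented by extra coordinates [2] and steer each class towards a prototype. Question 2 concerns equivariant flows [8].

Let $r(M)$ be the least $k\ge1$ that works for all families in Question 1. Then $r(\mathbb R^n)=1$. The engulfing lemma of Penrose, Whitehead and Zeeman [13] gives $r(M)\le n$, and its refinements give less for highly connected $M$ [7, 20]. In the other direction, null-homotopic spheres that lie in no ball of $M$ itself are classical [20, Chapter 7]. For surfaces in a 4-manifold $M$, the Freedman–Quinn invariant obstructs isotopy even in $M\times\mathbb R$ [4, 18]. We know of no earlier lower bound for $r(M)$ that grows with $n$.

The purpose of this paper is to prove the following, for $n\ge4$.

- We have $r(M)\le n-2$, unless $M$ is a closed simply connected rational homology sphere with $\pi_2(M)\ne0$. For those manifolds we prove only $r(M)\le n-1$ (Theorem 3.6).
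- The value $n-2$ is attained. More generally, if $n/2\le q\le n-2$, then $q$-dimensional polyhedra need exactly $2q+2-n$ extra dimensions in the worst case (Theorem 3.10).
- For an explicit family of datasets, the answer to Question 2 is exactly $(n-2)/3$ (Theorem 4.1).

Thus the total dimension $n+1$ of the Euclidean theory must be replaced by $2n-2$.

Section 2 fixes notation and states the classical results that we use. Section 3 proves the upper and lower bounds for relocation. Section 4 applies them to linear separability and ends with two examples.

## 2 Preliminaries and Notation

### 2.1 Basic concepts of differential topology

Manifolds are smooth and have no boundary unless one is mentioned. Homology and cohomology have integer coefficients unless others are shown. We identify $M$ with $M\times\{0\}\subset M\times\mathbb R^k$, and write $CP$ for the cone on $P$.

**Definition 2.1 (Balls, regions, inessential sets).** Let $W$ be an $\ell$-manifold. A **ball** in $W$ is a smoothly embedded closed $\ell$-ball. A set **lies in a ball** if it is contained in the interior of one. A **region** is a compact connected $\ell$-dimensional submanifold with nonempty boundary. A subset is **inessential** if its inclusion into $W$ is homotopic to a constant map.

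**Definition 2.2 (Relocation).** Disjoint compact sets $K_1,\dots,K_m\subset W$ are **relocatable** if, for all nonempty open sets $O_1,\dots,O_m\subset W$, some compactly supported smooth isotopy joins the identity to a diffeomorphism $F$ with $F(K_i)\subset O_i$ for all $i$. For connected $M$, the number $r(M)$ is the least $k\ge1$ such that every finite family of disjoint compact inessential subsets of $M$ is relocatable in $M\times\mathbb R^k$.

Polyhedra and piecewise linear (PL) maps refer to a smooth triangulation. The interior of a PL $\ell$-ball in $W$ is diffeomorphic to $\mathbb R^\ell$ [12], so each of its compact subsets lies in a ball. The following is the engulfing theorem, in the form stated in [7]. The case $c=0$ is due to [13].

**Theorem 2.3.** *Let $W$ be a $c$-connected $\ell$-manifold, $c\ge0$. Let $P\subset W$ be a compact inessential polyhedron of dimension at most $q$, where $q\le\ell-3$ and $2q\le\ell+c-2$. Then $P$ is contained in the interior of a PL $\ell$-ball.*

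We also use general position and two standard facts from [16].

**(F1)** If a compact polyhedron in $W$ collapses to a polyhedron in the interior of a PL ball, then it is itself in the interior of a PL ball. This follows from uniqueness of regular neighborhoods.

**(F2)** A compact simply connected PL cobordism of dimension at least $6$, with simply connected ends and zero homology relative to one end, is a product. This is the $h$-cobordism theorem.

### 2.2 Neural network architectures

Let a finite group $\Gamma$ act orthogonally on $\mathbb R^n$. We extend the action to $\mathbb R^n\times\mathbb R^k$ trivially on $\mathbb R^k$, so the added coordinates are **invariant**. Compact sets are **linearly separable** if some linear function maps them into mutually disjoint intervals.

**Definition 2.4 (Equivariant neural ODE).** Let $\Psi:\mathbb R^{n+k}\to\mathbb R^{n+k}$ be a feedforward network of any size with Leaky-ReLU, ELU or SELU activation. Its average $|\Gamma|^{-1}\sum_{g\in\Gamma}g^{-1}\circ\Psi\circ g$ is an equivariant Lipschitz vector field. An **equivariant neural ODE with $k$ extra coordinates** is a finite composition of flow maps of such fields, applied to inputs $(x,0)$.

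## 3 Relocation of Compact Sets in $M\times\mathbb R^k$

Throughout this section $M$ is a connected $n$-manifold. We first observe that one extra coordinate removes all interaction between different sets. The argument is that of [19].

**Lemma 3.1.** *Let $k\ge1$. Disjoint compact sets $K_1,\dots,K_m\subset M$ are relocatable in $M\times\mathbb R^k$ if and only if each of them lies in a ball of $M\times\mathbb R^k$.*

*Proof.* For necessity, choose the targets inside a ball and pull that ball back.

Conversely, let $K_i\subset\operatorname{int}D_i$ with $D_i$ a ball. Choose $b\in\mathbb R^k$ so long that the translates $D_i'=D_i+ib$ are disjoint. Choose a smooth function $\psi$ on $M$ equal to $i$ on $K_i$. The time-one flow of the vertical field $\psi(x)b$, cut off outside a large compact set, carries $K_i$ into $\operatorname{int}D_i'$.

Since $M\times\mathbb R^k$ is connected and has dimension at least two, a compactly supported isotopy gives a diffeomorphism $H$ sending the center of $D_i'$ into $O_i$ for every $i$. Compress the image of $K_i$ radially inside $D_i'$ until it lies in $H^{-1}(O_i)$, and then apply $H$. ∎

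A region of $M$ collapses to a polyhedron of dimension $n-1$, which is one too many for the bound we want. We will lower this dimension by filling the holes of the region. The difficulty is to keep it inessential. The next three lemmas achieve this. They are related to Ruberman's theorem [17] that a null-homotopic codimension-one sphere in a closed oriented manifold bounds a homotopy ball, unless the manifold is a rational homology sphere.

In Lemmas 3.2 and 3.3, $\widetilde M$ is a simply connected $n$-manifold, $n\ge3$, and $\Sigma\subset\widetilde M$ is a closed connected inessential hypersurface. It divides $\widetilde M$ into two connected sides $Q$ and $Q'$ with common boundary $\Sigma$. Fix a map $h:C\Sigma\to\widetilde M$ extending the inclusion.

**Lemma 3.2.** *At least one side is compact. Suppose that $Q$ is compact.*

1. *If $Q'$ is noncompact, then $x|_Q=0$ for all $x\in H^i(\widetilde M)$, $i>0$.*
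2. *If $Q'$ is compact, there is an integer $\delta$ such that $\delta\,x|_Q=0$ and $(\delta-1)\,x|_{Q'}=0$ for all such $x$.*

*Proof.* We have $H_*(\widetilde M,\Sigma)=H_*(Q,\Sigma)\oplus H_*(Q',\Sigma)$, and a noncompact side contributes nothing in degree $n$. Orient both sides by an orientation of $\widetilde M$, and orient $\Sigma$ as $\partial Q$. The class $h_*[C\Sigma]\in H_n(\widetilde M,\Sigma)$ has boundary $[\Sigma]\ne0$, so some side is compact. This class equals $[Q]$ in case (1), and $\delta[Q]+(\delta-1)[Q']$ for some $\delta$ in case (2).

The cone is contractible, so
$$h_*[C\Sigma]\frown x=h_*\big([C\Sigma]\frown h^*x\big)=0 .$$
Lefschetz duality on each compact side gives the assertions. ∎

The following lemma turns this information about cohomology into a null-homotopy.

**Lemma 3.3.** *Suppose that $Q$ is compact and that $x|_Q=0$ for all $x\in H^i(\widetilde M)$, $i>0$. Then $Q$ is inessential in $\widetilde M$, and*
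$$H^i(Q;A)=0\quad\text{for all } i\ge n-1\text{ and all abelian groups }A.\tag{1}$$

*Proof.* Let $c:\widetilde M\to\widetilde M/Q'=Q/\Sigma$ be the quotient map. Since $Q'$ is connected, $Q/\Sigma$ is simply connected by van Kampen's theorem. Now (1) follows from the duality $H^i(Q;A)\cong\widetilde H_{n-i}(Q/\Sigma;A)$.

Under duality, $c_*:H_i(\widetilde M)\to H_i(Q,\Sigma)$ is the composite
$$H_c^{n-i}(\widetilde M)\to H^{n-i}(\widetilde M)\to H^{n-i}(Q).$$
Hence $c_*=0$ for $0<i<n$.

Put $\widehat Q=Q\cup_\Sigma C\Sigma$, and let $f:\widehat Q\to\widetilde M$ be the inclusion on $Q$ and $h$ on the cone. Define $\kappa,\beta:\widehat Q\to Q/\Sigma$ as follows:

- $\kappa$ equals $c$ on $Q$ and is constant on the cone;
- $\beta$ is constant on $Q$ and equals $c\circ h$ on the cone.

The map $\kappa$ is a homotopy equivalence. The maps $cf$, $\kappa$ and $\beta$ all factor through the wedge $\widehat Q/\Sigma=(Q/\Sigma)\vee(C\Sigma/\Sigma)$, and so $(cf)_*=\kappa_*+\beta_*$ in reduced homology. Therefore $\beta_*=-\kappa_*$ is an isomorphism in degrees at most $n-1$.

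By the relative Hurewicz theorem, the homotopy fiber $\Phi$ of $\beta$ is $(n-2)$-connected. Since $\beta|_Q$ is constant, the inclusion $Q\to\widehat Q$ lifts to $\Phi$. The obstructions to contracting this lift lie in $H^i(Q;\pi_i\Phi)$ with $i\ge n-1$, and they vanish by (1). Thus $Q\to\widehat Q$ is null-homotopic. Composing with $f$ proves the lemma. ∎

We now fill a region in the universal cover and check that the result descends to $M$.

**Lemma 3.4.** *Let $n\ge3$, and suppose that $M$ is not a closed simply connected rational homology sphere. Then every inessential region $N\subset M$ is contained in an inessential region $Q\subset M$ satisfying (1).*

*Proof.* Identify $N$ with one of its lifts to the universal cover $\widetilde M$. It is inessential there, and $gN\cap N=\emptyset$ for every deck transformation $g\ne1$. Each component of $\partial N$ separates $\widetilde M$. Hence the components $C_1,\dots,C_s$ of $\widetilde M\setminus\operatorname{int}N$ have connected boundaries. After numbering them suitably, we put
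$$Q'=C_1,\qquad\Sigma=\partial C_1,\qquad Q=N\cup C_2\cup\dots\cup C_s.$$
It suffices to show that $Q$ satisfies the hypotheses of Lemma 3.3 and projects injectively to $M$.

*Case 1: $M$ is closed and simply connected.* Suppose that every rational cohomology class of positive degree vanishes on all the $C_i$. Such classes also vanish on $N$. Since $M=N\cup\bigcup_iC_i$, the product of any two of them is zero. Poincaré duality then makes $M$ a rational homology sphere, which is excluded. So we may number the $C_i$ so that some integral class of positive degree has a restriction of infinite order to $C_1$. In Lemma 3.2 this forces $\delta=1$, as required.

*Case 2: $\widetilde M$ is noncompact or $\pi_1(M)\ne1$.* Lift a Riemannian metric from $M$. If $\widetilde M$ is compact, let $C_1$ have the largest volume among the $C_i$. Otherwise let $C_1$ be noncompact. In both cases $Q$ is compact, by Lemma 3.2.

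Let $g\ne1$. The connected set $N$ misses $gN$, so it lies in the interior of some $gC_a$. The complement of that interior is connected and misses $N$. Hence, for some $i$,
$$gN\cup\bigcup_{t\ne a}gC_t\subset\operatorname{int}C_i.\tag{2}$$
Suppose that $a\ne1$. If $\widetilde M$ is compact, (2) gives $\operatorname{vol}C_i>\operatorname{vol}C_1$, which is impossible. If it is noncompact, then $C_i$ is noncompact, so $i=1$. Then $Q\subset\operatorname{int}gQ$, which is impossible for two regions of equal volume.

Thus $a=1$, that is, $g^{-1}N\subset C_1$. This holds for every $g\ne1$, so also $i=1$. Now (2) reads $gQ\subset\operatorname{int}Q'$. In particular $Q$ projects injectively to $M$.

If $\widetilde M$ is noncompact, Lemma 3.2(1) completes the proof. Otherwise choose $g\ne1$. Since $gQ\subset Q'$, the integer $\delta-1$ annihilates the restriction to $gQ$ of every class of positive degree. Translating by $g$ gives the same statement for $Q$. As $\delta$ also annihilates these restrictions to $Q$, they are zero. ∎

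Condition (1) allows a region to be treated as if it had dimension $n-2$.

**Lemma 3.5.** *Let $n\ge4$ and $k\ge n-2$. Every inessential region $Q\subset M$ satisfying (1) lies in a ball of $W=M\times\mathbb R^k$.*

*Proof.* Put $\ell=n+k$, so that $\ell\ge2n-2\ge6$ and $n-1\le\ell-3$. Collapse $Q$ to a connected complex $P$ of dimension at most $n-1$. Restrict a null-homotopy $CP\to W$ to the cone on the 1-skeleton $P^{(1)}$, and put it in general position relative to $P$. Since $2+(n-1)<\ell$ and $4<\ell$, this embeds
$$P'=P\cup CP^{(1)}$$
in $W$. The polyhedron $P'$ is simply connected. It is inessential, because its inclusion is homotopic to a map that extends over $CP$.

The pair $(P',P)$ has no cells above dimension two, so $P'$ also satisfies (1). Hence $H_i(P')=0$ for $i\ge n-1$, and $H_{n-2}(P')$ is free. A simply connected finite complex with this homology is homotopy equivalent to a finite simplicial complex $Y$ of dimension at most $n-2$ [5, Proposition 4C.1 and Theorem 2C.5].

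Let $U$ be a regular neighborhood of $P'$. Since $2(n-2)<\ell$, we may embed $Y$ in $\operatorname{int}U$ by a PL homotopy equivalence. Let $R\subset\operatorname{int}U$ be a regular neighborhood of $Y$. Both $P'$ and $Y$ have codimension at least three. Hence
$$\partial U\simeq U\setminus P',\qquad\partial R\simeq R\setminus Y,\qquad U\setminus\operatorname{int}R\simeq U\setminus Y$$
are simply connected. By excision, $H_*(U\setminus\operatorname{int}R,\partial R)=H_*(U,R)=0$. By (F2), $U\setminus\operatorname{int}R$ is a collar, so $U$ collapses to $Y$.

The set $U$ is inessential, and therefore so is $Y$. Since $2(n-2)\le\ell-2$, Theorem 2.3 with $c=0$ puts $Y$ in the interior of a PL ball. By (F1) the same holds for $U$, hence for $P$, and by (F1) again for $Q$. ∎

Combining these lemmas gives the upper bound.

**Theorem 3.6.** *Let $n\ge4$. Then $r(M)\le n-2$, unless $M$ is a closed simply connected rational homology sphere with $\pi_2(M)\ne0$. In that case $r(M)\le n-1$.*

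*Proof.* We first show that each inessential region lies in a ball of $M\times\mathbb R^k$, for the stated $k$. If $M$ is not a closed simply connected rational homology sphere, this follows from Lemmas 3.4 and 3.5. Otherwise, collapse the region to dimension $n-1$ and use (F1) and Theorem 2.3. Take $c=2$, $\ell=2n-2$ if $\pi_2(M)=0$, and $c=1$, $\ell=2n-1$ if not.

Now let $K$ be compact and inessential. Since $M$ is an absolute neighborhood retract, the null-homotopy extends to a neighborhood of $K$. So $K$ is contained in a finite disjoint union of inessential regions. By Lemma 3.1 these can all be moved into one ball, so $K$ lies in a ball. A second application of Lemma 3.1 completes the proof. ∎

We do not know whether the exception is necessary.

We turn to the lower bound. Fix $j,p\ge1$, and put $n=j+2p+1$ and $q=j+p$. Let
$$X=S^{j+1}\times\mathbb R^p\times\mathbb R^p,\qquad\tau(x,u,v)=(-x,u,-v).$$
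The involution $\tau$ is free. We extend it to $X\times\mathbb R^k$ trivially on $\mathbb R^k$. The map $(x,u,v)\mapsto(\exp(u_1)x,(u_2,\dots,u_p),v)$ identifies $X$ equivariantly with the open subset $\{\xi\ne0\}$ of the vector space
$$V=\mathbb R^{j+2}\times\mathbb R^{p-1}\times\mathbb R^p,\qquad\tau(\xi,\eta,v)=(-\xi,\eta,-v).\tag{3}$$

Write the points of $L=S^j\times S^p$ as $z=(a,y,t)$, where $a\in S^j$ and $(y,t)\in S^p\subset\mathbb R^p\times\mathbb R$. For $0\le\lambda\le1$, define $e_\lambda:L\to X$ in the coordinates $(x,u,v)$ by
$$e_\lambda(a,y,t)=\Big(\big(\sqrt{1-\theta^2}\,a,\ \theta\big),\ \lambda y,\ \lambda y\Big),\qquad\theta=\frac{1+2\lambda t}{4}.$$
The map $e_1$ is a smooth embedding. Our example is its image $K=e_1(L)$. It is inessential in $X$, because its projection to $S^{j+1}$ misses the poles.

A **collision** of a homotopy $f_\lambda$ defined on $L$ is a triple $(z,z',\lambda)$ with $f_\lambda(z)=\tau f_\lambda(z')$. Exchanging $z$ and $z'$ groups collisions into pairs.

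**Lemma 3.7.** *The collisions of $e_\lambda$ are exactly the triples $\big((a,0,-1),(-a,0,-1),\tfrac12\big)$ with $a\in S^j$. In particular $K\cap\tau K=\emptyset$.*

*Proof.* A collision requires $\theta+\theta'=0$, that is, $1+\lambda(t+t')=0$. So $\lambda>0$. The $u$- and $v$-coordinates give $y=y'$ and $y=-y'$. Hence $y=y'=0$ and $t,t'\in\{\pm1\}$. This forces $t=t'=-1$ and $\lambda=\frac12$, and then $a'=-a$. Conversely, these triples are collisions. ∎

Thus the pairs of collisions form a copy of $\mathbb{RP}^j$. We now show that $j$ extra coordinates leave an odd number of them. Counting double points of a homotopy in this way goes back to Dax [1] and Hatcher and Quinn [6]. For $j=p=1$ our count is a form of the Freedman–Quinn invariant [4, 18]. The Borsuk–Ulam obstruction to removing double points with extra coordinates is standard in the theory of projected embeddings [11].

**Lemma 3.8.** *Let $E:X\to X\times\mathbb R^j$ be a smooth embedding that commutes with $\tau$. There is a smooth homotopy $f_\lambda:L\to X\times\mathbb R^j$ from $f_0=Ee_0$ to $f_1=Ee_1$ with an odd number of pairs of collisions. Moreover, in the coordinates (3), each collision is a nondegenerate zero of*
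$$G(z,z',\lambda)=f_\lambda(z)-\tau f_\lambda(z')\in V\times\mathbb R^j.$$

*Proof.* The map $E$ descends to an embedding $\bar E:X/\tau\to(X/\tau)\times\mathbb R^j$, whose normal bundle $\bar\nu$ has rank $j$. By (3), the tangent bundle $T$ of $X/\tau$ is associated with the double cover and the representation $V$. The map $\bar E$ pulls the double cover back to the double cover. Hence $T\oplus\bar\nu\cong T\oplus\mathbb R^j$, and the total Stiefel–Whitney class of $\bar\nu$ is $1$.

Let $\nu$ be the pullback of $\bar\nu$ to $X$. Lifting a tubular neighborhood identifies the total space of $\nu$ equivariantly with an open subset of $X\times\mathbb R^j$, with $E$ as its zero section.

Identify $a\in S^j$ with $((a,0),0,0)\in X$. The sections $\sigma$ of $\nu|_{S^j}$ that satisfy
$$\tau\sigma(-a)=-\sigma(a)$$
are the sections of $\bar\nu\otimes\gamma$ over $\mathbb{RP}^j$, where $\gamma$ is the tautological line bundle. We have
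$$w_j(\bar\nu\otimes\gamma)=\sum_iw_i(\bar\nu)\,w_1(\gamma)^{j-i}=w_1(\gamma)^j\ne0.$$
Choose such a section $\sigma$, smooth and transverse to zero. It has an odd number of antipodal pairs of zeros.

Using a cutoff function, choose a smooth homotopy $f_\lambda:L\to\nu$ that covers $e_\lambda$, lies in the zero section for $\lambda=0,1$, and satisfies $f_{1/2}(a,0,-1)=\sigma(a)$. Every collision of $f_\lambda$ is one of the triples in Lemma 3.7. Such a triple is a collision of $f_\lambda$ exactly when $\sigma(a)=\tau\sigma(-a)$, that is, when $\sigma(a)=0$. This proves the count.

The domain and the target of $G$ both have dimension $2q+1$. Let $(\dot a,\dot y,\dot a',\dot y',\dot\lambda)$ be in the kernel of $dG$ at a collision, where $\dot t=\dot t'=0$ automatically. The derivatives of $f_\lambda(z)$ and $\tau f_\lambda(z')$ agree on this vector. Projecting from $\nu$ to $X$ gives
$$\big((\dot a,-\tfrac12\dot\lambda),\ \tfrac12\dot y,\ \tfrac12\dot y\big)=\big((-\dot a',\tfrac12\dot\lambda),\ \tfrac12\dot y',\ -\tfrac12\dot y'\big).$$
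Hence $\dot\lambda=0$, $\dot y=\dot y'=0$ and $\dot a'=-\dot a$. So the vector is tangent to the sphere of triples in Lemma 3.7. On that sphere the two maps are $\sigma(a)$ and $-\sigma(a)$. Since $\sigma$ is transverse to zero, $\dot a=0$. Thus $dG$ is invertible. ∎

A contractible set around $K$ would provide a second contraction, without collisions. The next theorem shows that the two contractions cannot both exist.

**Theorem 3.9.** *Let $k\le j$, and let $E:X\to X\times\mathbb R^k$ be a smooth embedding that commutes with $\tau$. Then every contractible set $D\subset X\times\mathbb R^k$ containing $E(K)$ meets $\tau D$.*

*Proof.* By adding zero coordinates we may assume that $k=j$. Suppose that $D\cap\tau D=\emptyset$. Extend the homotopy of Lemma 3.8 continuously to $-1\le\lambda\le2$, so that $f_{-1}$ and $f_2$ are constant, as follows. On $[1,2]$, contract $f_1$ inside $D$. On $[-1,0]$, contract $f_0$ inside $E(X_+)$, where $X_+\subset X$ is the contractible set on which the last coordinate of $x$ is positive. Each of these two sets is disjoint from its image under $\tau$, so no new collisions arise.

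Let $b\in V\times\mathbb R^j$ be a unit vector along one of the $v$-coordinates, so that $\tau b=-b$. For $\mu\ge0$ put
$$G_\mu(z,z',\lambda)=f_\lambda(z)-\tau f_\lambda(z')+\mu b.$$
Then $G_\mu(z',z,\lambda)=-\tau G_\mu(z,z',\lambda)$. So the maps $G_\mu$ form a homotopy of sections of one vector bundle of rank $2q+1$ over the $(2q+1)$-manifold
$$B=\{(z,z',\lambda):z\ne z',\ -1<\lambda<2\}\big/\big((z,z',\lambda)\sim(z',z,\lambda)\big).$$

The $\xi$-component of $G_\mu$ does not depend on $\mu$. If $z=z'$ or $\lambda\in\{-1,2\}$, then $f_\lambda(z)=f_\lambda(z')$. At such a point this component is twice the $\xi$-component of $f_\lambda(z)$, which is nonzero. Since $L\times L\times[-1,2]$ is compact, the zeros of all the $G_\mu$ lie in one compact subset of $B$.

Consequently the mod 2 intersection number of $G_\mu$ with the zero section is defined and independent of $\mu$. It is $1$ for $\mu=0$, by Lemma 3.8. For large $\mu$ there are no zeros. This is a contradiction. ∎

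We now pass to a closed quotient and obtain the main result of this section.

**Theorem 3.10.** *Let $n/2\le q\le n-2$.*

1. *In every connected $n$-manifold $M$, finitely many disjoint compact inessential polyhedra of dimension at most $q$ are relocatable in $M\times\mathbb R^k$ when $k\ge2q+2-n$.*
2. *There are a closed connected $n$-manifold $M$ and a closed inessential $q$-dimensional submanifold $\bar K\subset M$ such that, for $k<2q+2-n$, no contractible open subset of $M\times\mathbb R^k$ contains $\bar K$. In particular, no homeomorphism of $M\times\mathbb R^k$ carries $\bar K$ into a ball.*
3. *For every $n\ge4$,*
$$r\big((\mathbb{RP}^{n-1}\#\mathbb{RP}^{n-1})\times S^1\big)=n-2.$$

*Proof.* Part (1) is the classical bound: combine Theorem 2.3 with Lemma 3.1.

For (2), take $j=2q+1-n$ and $p=n-1-q$. Put $\mathbb T=\mathbb R/4\mathbb Z$ and
$$M=(S^{j+1}\times\mathbb T^p\times\mathbb T^p)/\tau.$$
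The deck group of $X\to M$ is generated by $\tau$ and the translations by $4\mathbb Z^{2p}$. On $K\cup\tau K$ all $u$- and $v$-coordinates lie in $[-1,1]$. Together with Lemma 3.7, this shows that $K$ projects diffeomorphically onto an inessential submanifold $\bar K$.

A contractible open set containing $\bar K$ is evenly covered in $X\times\mathbb R^k$. Since $K$ is connected, it lies in one sheet $D$, and $D\cap\tau D=\emptyset$. Theorem 3.9, applied to the zero section, gives $k\ge j+1=2q+2-n$.

For (3), take $q=n-2$, so that $p=1$. The $u$-circle splits off as a factor of $M$. The other factor is $S^{n-2}\times[0,2]$ with antipodal points identified on each end, which is $\mathbb{RP}^{n-1}\#\mathbb{RP}^{n-1}$. Part (2) gives $r(M)\ge n-2$. Since $M$ is not simply connected, Theorem 3.6 gives the reverse inequality. ∎

## 4 Linear Separability by Equivariant Networks

Without symmetry, one extra coordinate always gives linear separability, because a Urysohn function can be stored in it. This underlies the width-$(n+1)$ theorems of Yang, Zhou and Zhou [19, Theorem 4.9] and of Ren and Lim [15, Theorem D.1]. An invariant coordinate, however, takes the same values on a set and on its mirror image. It can help only by giving the other coordinates room to move. This leads to a relocation problem in a quotient manifold, to which Section 3 applies.

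Let $d\ge3$ and $n=3d-1$. Write the points of $\mathbb R^n$ as $(\xi,\eta,v)\in\mathbb R^d\times\mathbb R^{d-1}\times\mathbb R^d$. Let $\Gamma$ be the group of the four maps $(\xi,\eta,v)\mapsto(\pm\xi,\eta,\pm v)$.

**Theorem 4.1.** *There is a submanifold $A\cong S^{d-2}\times S^d$ of $\mathbb R^n$ whose four images $gA$, $g\in\Gamma$, are disjoint and have the following properties.*

1. *If $k\ge d-1$, a compactly supported equivariant smooth isotopy of $\mathbb R^n\times\mathbb R^k$ makes the four sets linearly separable.*
2. *If $k<d-1$, then for every equivariant smooth embedding $E:\mathbb R^n\to\mathbb R^n\times\mathbb R^k$ and every equivariant homeomorphism $F$ of $\mathbb R^n\times\mathbb R^k$, two of the sets $FE(gA)$ have intersecting convex hulls.*

*Proof.* Take $j=d-2$ and $p=d$, so that $\mathbb R^n$ is the space $V$ of (3) and $q=2d-2$. The group $\Gamma$ is generated by $\tau$ and $\rho(\xi,\eta,v)=(-\xi,\eta,v)$. For $C>0$, the shear
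$$\varphi(\xi,\eta,v)=(\xi,\eta,v+C\xi)$$
is a diffeomorphism of $X=\{\xi\ne0\}$ that commutes with $\tau$. A null-homotopy of $K$ has compact image in $X$. For large $C$, the shear carries this image into the connected $\tau$-invariant open set
$$\Omega=\{\langle\xi,v\rangle>0\}.$$
Put $A=\varphi(K)$. Then $A$ is inessential in $\Omega$ and disjoint from $\tau A$. Since $\rho\Omega\cap\Omega=\emptyset$, the four images of $A$ are disjoint.

(1) The set $A$ projects to an inessential $q$-dimensional submanifold of $\Omega/\tau$, and $n+k\ge2q+2$. Choose a point of $\Omega\times\mathbb R^k$ and a linear function that is injective on its $\Gamma$-orbit. If $O$ is a small round ball about this point, its four images are linearly separable.

By Theorem 2.3 and Lemma 3.1, a compactly supported isotopy of $(\Omega/\tau)\times\mathbb R^k$ moves the projection of $A$ into the projection of $O$. Lift it to $\Omega\times\mathbb R^k$, copy it to $\rho\Omega\times\mathbb R^k$ by conjugation with $\rho$, and extend it by the identity. The resulting isotopy is equivariant. It moves the connected set $A$ into $O$ or $\tau O$, and hence moves the four sets into the four images of $O$.

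(2) Suppose that the four convex hulls are disjoint. Then
$$D=F^{-1}\big(\operatorname{conv}FE(A)\big)$$
is contractible, contains $E(A)$, and is disjoint from $\rho D$ and $\tau D$. The fixed set of $\rho$ is $\{\xi=0\}$, so $D\subset X\times\mathbb R^k$. Since $E$ is injective and commutes with $\rho$, it maps $X$ into $X\times\mathbb R^k$. Theorem 3.9, applied to $E\circ\varphi$, now gives $k>j=d-2$. ∎

The invariance of the added coordinates is essential. Two added coordinates that change sign with $\xi$ and with $v$, respectively, would suffice, by an equivariant Urysohn function. Theorem 4.1 therefore measures the cost of augmenting by invariant channels alone. It has the following consequence for networks.

**Theorem 4.2.** *An equivariant neural ODE with $k$ extra coordinates can make the four datasets of Theorem 4.1 linearly separable if and only if $k\ge(n-2)/3$.*

*Proof.* Note that $(n-2)/3=d-1$. A composition of flows of equivariant Lipschitz fields is an equivariant homeomorphism. So necessity follows from Theorem 4.1(2).

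For sufficiency, the isotopy in Theorem 4.1(1) is generated by a smooth, compactly supported, equivariant, time-dependent field. Freeze this field on short time intervals. Networks with a continuous non-polynomial activation approximate continuous maps uniformly on compact sets [9], so each frozen field can be approximated by a network on a large invariant ball. Averaging over $\Gamma$ does not increase the error. By Gronwall's inequality, the resulting flows approximate the isotopy uniformly on the datasets. Linear separability of compact sets persists under small perturbations. ∎

We close with two examples. The first shows that passing to a double cover can remove the whole obstruction. Its last step, which orders the sheets of a covering by height, is the idea of Farrell [3].

**Example 4.3.** For $n\ge4$, the manifold of Theorem 3.10(3) is doubly covered by $M'=S^{n-2}\times\mathbb T^2$, and $r(M')=1$.

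*Proof.* By Lemma 3.4 and the last paragraph of the proof of Theorem 3.6, it suffices to treat an inessential region $Q$ satisfying (1). Lift $Q$ to $X=S^{n-2}\times\mathbb R^2$. Identify $X\times\mathbb R$ with the complement of a standard $S^2$ in $S^{n+1}$, in such a way that $X\times\{0\}$ lies in an equator $S^n$.

By (1) and Alexander duality, $S^n\setminus Q$ is connected. Hence $S^{n+1}\setminus Q$ is simply connected, by van Kampen's theorem. The class $[S^2]\in H_2(S^{n+1}\setminus Q)$ is Alexander dual to the restriction to $Q$ of a class in $H^{n-2}(X\times\mathbb R)$. It vanishes because $Q$ is inessential. By the Hurewicz theorem and Theorem 2.3 with $c=1$, the sphere $S^2$ lies in a ball that misses $Q$. By the disc theorem [14], the closure of the complement of this ball is a ball $D\subset X\times\mathbb R$. It contains $Q$ in its interior.

Let $\chi(x,u,v)=u+\sqrt2\,v$ and
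$$D_\varepsilon=\{(P,\chi(P)+\varepsilon s):(P,s)\in D\}.$$
Only finitely many deck translations move the projection of $D$ to $X$ to a set that meets it. Each nonzero translation changes $\chi$ by a nonzero constant. So for small $\varepsilon>0$ the ball $D_\varepsilon$ embeds in $M'\times\mathbb R$. Its interior contains the graph of a smooth function on $Q$. Extend this function to $M'$ and subtract it from the last coordinate. This gives a ball around $Q\times\{0\}$. ∎

In [19, Theorem 3.6] one may choose the embedding into the larger space. The second example shows that this freedom does not reduce the worst case in infinitely many dimensions.

**Example 4.4.** Let $n=2^s+1\ge5$, $p=1$ and $j=n-3$. Let $M=X/\tau$, and let $\bar K$ be the image of $K$. If $k<n-2$, no smooth embedding $M\to M\times\mathbb R^k$ carries $\bar K$ into a ball.

*Proof.* We have $\pi_1(M)=\mathbb Z/2$. An embedding that is nontrivial on $\pi_1$ lifts to an equivariant embedding of $X$. A ball containing the image of $\bar K$ would then lift to a set $D$ contradicting Theorem 3.9.

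An embedding that is trivial on $\pi_1$ lifts to an embedding of $M$ in $X\times\mathbb R^k\subset\mathbb R^{n+k}$. Here $M\simeq\mathbb{RP}^{n-2}$, and $TM\cong\gamma^{\oplus n}$ by (3). So the normal bundle has total Stiefel–Whitney class $(1+w_1(\gamma))^{-n}$. Its coefficient in degree $n-2$ is $\binom{2n-3}{n-2}$ modulo $2$. This is odd, because $2n-3=2^{s+1}-1$. Hence $k\ge n-2$. ∎

## References

[1] Dax, J.-P.: Étude homotopique des espaces de plongements. Ann. Sci. École Norm. Sup. **5**, 303–377 (1972)

[2] Dupont, E., Doucet, A., Teh, Y. W.: Augmented neural ODEs. Advances in Neural Information Processing Systems **32** (2019)

[3] Farrell, F. T.: Right-orderable deck transformation groups. Rocky Mountain J. Math. **6**, 441–447 (1976)

[4] Freedman, M. H., Quinn, F.: Topology of 4-Manifolds. Princeton University Press (1990)

[5] Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)

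[6] Hatcher, A., Quinn, F.: Bordism invariants of intersections of submanifolds. Trans. Amer. Math. Soc. **200**, 327–344 (1974)

[7] Hirsch, M. W., Zeeman, E. C.: Engulfing. Bull. Amer. Math. Soc. **72**, 113–115 (1966)

[8] Köhler, J., Klein, L., Noé, F.: Equivariant flows: exact likelihood generative learning for symmetric densities. International Conference on Machine Learning (2020)

[9] Leshno, M., Lin, V. Ya., Pinkus, A., Schocken, S.: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks **6**, 861–867 (1993)

[10] Lou, A., et al.: Neural manifold ordinary differential equations. Advances in Neural Information Processing Systems **33**, 17548–17558 (2020)

[11] Melikhov, S. A.: Transverse fundamental group and projected embeddings. arXiv:1505.00505 (2015)

[12] Munkres, J.: Obstructions to the smoothing of piecewise-differentiable homeomorphisms. Ann. of Math. **72**, 521–554 (1960)

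[13] Penrose, R., Whitehead, J. H. C., Zeeman, E. C.: Imbedding of manifolds in Euclidean space. Ann. of Math. **73**, 613–623 (1961)

[14] Palais, R. S.: Extending diffeomorphisms. Proc. Amer. Math. Soc. **11**, 274–277 (1960)

[15] Ren, J., Lim, L.-H.: Low-dimensional topology of deep neural networks. arXiv:2606.31856 (2026)

[16] Rourke, C. P., Sanderson, B. J.: Introduction to Piecewise-Linear Topology. Springer (1972)

[17] Ruberman, D.: Null-homotopic embedded spheres of codimension one. In: Tight and Taut Submanifolds, MSRI Publications **32**, 229–232 (1997)

[18] Schneiderman, R., Teichner, P.: Homotopy versus isotopy: spheres with duals in 4-manifolds. arXiv:1904.12350 (2019)

[19] Yang, X.-S., Zhou, X., Zhou, Q.: Relocation of compact sets in $\mathbb R^n$ by diffeomorphisms and linear separability of datasets in $\mathbb R^n$. arXiv:2604.21393 (2026)

[20] Zeeman, E. C.: Seminar on Combinatorial Topology. IHÉS and University of Warwick (1963–1966)
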